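# Conditionally Optimal Exponents for Voter Participation Control on Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online poll spreads through a social network, and a controller pays some voters to stay out of it. De, Dey and Sanyal defined two such control problems. In the constructive one, a candidate $c$ must become the unique winner. In the destructive one, some rival of $c$ must. We determine how far algorithms for these problems can be improved on trees.

Suppose there are $m$ candidates and $n$ voters, of whom $k$ are individually affordable. We solve the destructive problem on trees in time $m^{O(m)}(n+k\,n^{\lfloor m/2\rfloor}\log n)$. Under the multi-list, moderate-dimension Orthogonal Vectors hypothesis, time $n^{\lfloor m/2\rfloor-\varepsilon}\mathrm{poly}(k)$ is impossible for every fixed $m\ge4$. This is one case of a classification. To every goal stated in terms of the set of winners we attach a combinatorial number $d$. The exponent $d$ is achievable on trees, and for $d\ge2$ it is optimal in the same conditional sense. The constructive problem has $d=m-1$.

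Both problems are also NP-complete, and W[2]-hard in $m$, on trees with unit costs. Hence, unless P = NP, the polynomial bound previously stated for destructive control on trees does not hold for the problem as defined.

**Keywords:** election control, plurality, ties, fine-grained complexity, representative sets.

## 1 Introduction

A poll on a social network reaches a person only after one of her friends has taken part. Persuading one voter to abstain can therefore silence a whole region of the network. De, Dey and Sanyal [7] turned this observation into a model of election control. They gave dynamic programs for networks of small treewidth, and asked whether the treewidth and the number of candidates can be removed from the exponent of the running time.

This paper studies which exponent is needed when the network is a tree. The answer depends on what the controller wants. To make $c$ win alone, the natural algorithm follows $m-1$ vote margins. To put some rival ahead of $c$, it follows one margin at a time. Destructive control, as defined in [7], lies between the two: any rival will do, but that rival must win outright.

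For this goal, following $\lfloor m/2\rfloor$ margins is enough, and under an Orthogonal Vectors hypothesis the resulting exponent is optimal for $m\ge4$. The reason is that the controller fails only if $c$ wins or the first place is tied. Every obstacle other than $c$ thus uses up two candidates. We make this count exact for every goal that depends on the set of winners.

## 2 Related Work

The complexity of election control was first studied by Bartholdi, Tovey and Trick [2]. Faliszewski et al. [10] considered control with flexible goals in Copeland elections. Obraztsova, Elkind and Hazon [15] showed that the treatment of ties can change the complexity of manipulation.

The closest work is [7]. It solves constructive control in time $w^{O(w)}n^{O(mw)}\mathrm{poly}(n,m)$ for treewidth $w$, and states NP-completeness on trees when $m$ is unbounded. For destructive control it states the bound $w^{O(w)}n^{O(w)}\mathrm{poly}(n,m)$, which we discuss in Section 4.

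Doron-Arad, Kulik and Manurangsi [8] proved lower bounds for multidimensional knapsack under the Exponential Time Hypothesis (ETH). Bringmann, Dürr and Węgrzycki [5] obtained the exact exponent under its strong form. Refutations of ETH have since been announced (see [13]), so we use neither assumption. As in the Subset Sum lower bound of Abboud et al. [1], we enforce consistency with Behrend's average-free sets [3]. As in [5], we use the objective to turn inequalities into equalities.

On the algorithmic side, representative sets go back to Monien [14], and our greedy step resembles the proof of the sunflower lemma [9]. We traverse trees from left to right, following Johnson and Niemi [11]. Passing a table down a recursion is an idea of Kumabe, Maehara and Sin'ya [12]. The new ingredients are the dimension of a goal, the compression theorem for score vectors, and the matching construction.

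## 3 Preliminaries and problem definitions

The candidates are $C=[m]=\{1,\dots,m\}$. The $n\ge2$ voters are the vertices of an undirected graph $G$, and each votes for one candidate. For $s\in\mathbb Z^m$, let $\mathrm{win}(s)$ be the set of coordinates where $s$ is largest. A *goal* is a nonempty family $\mathcal F$ of nonempty subsets of $C$.

**Problem Definition 1 ($\mathcal F$-Control).** The input consists of $G$, the votes, an initiator $x$, nonnegative voter costs $\pi$, and a budget $B\ge0$. For a set $W$ of voters with $x\notin W$, let $s(W)\in\mathbb Z^m$ count the votes in the component of $x$ in $G-W$. Decide whether some such $W$ has $\pi(W)\le B$ and $\mathrm{win}(s(W))\in\mathcal F$.

Problem Definition 1 of [7] covers two goals:

- *Constructive Control* has $\mathcal F=\{\{c\}\}$.
- *Destructive Control* has $\mathcal F=\{\{j\}:j\ne c\}$.

A voter other than $x$ is *affordable* if her cost is at most $B$. We write $k$ for the number of affordable voters. Adding or comparing costs takes unit time, and a general goal is given as a table.

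### 3.1 The dimension of a goal

**Definition 1.** A *system* for $\mathcal F$ is a collection of pairwise disjoint nonempty subsets of $C$ such that

1. at most one of the sets belongs to $\mathcal F$, and
2. the union of some (one or more) of the sets belongs to $\mathcal F$.

The *dimension* $d(\mathcal F)$ is the largest size of a system, minus one.

| Goal | $d(\mathcal F)$ |
|---|---|
| $c$ wins alone (Constructive Control) | $m-1$ |
| A rival of $c$ wins alone (Destructive Control) | $\lfloor m/2\rfloor$ |
| $c$ is not a winner, and there are at most $j\ge1$ winners | $1+\lfloor (m-2)/(j+1)\rfloor$ |
| $c$ is not a winner | $1$ |
| The first place is tied | $m-1$ |

In the first and last rows, the $m$ singletons form a system. The other three goals are closed under taking nonempty subsets, so every system for them has exactly one member in $\mathcal F$. In the third row, each further member contains $c$ or has at least $j+1$ elements. A largest system therefore consists of one rival, the set $\{c\}$, and as many $(j+1)$-sets as fit. The second and fourth rows are the cases $j=1$ and $j=m-1$.

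### 3.2 Orthogonal Vectors

**Definition 2 ($\ell$-OV).** We are given $\ell$ lists, each of $L$ vectors in $\{0,1\}^M$. Decide whether one vector can be chosen from each list so that, in every coordinate, some chosen vector is $0$.

The *OV hypothesis* says that for all $\ell\ge2$ and $\delta>0$, no algorithm solves $\ell$-OV in time $L^{\ell-\delta}M^{O(1)}$. By Williams' reduction [16], its failure would give a $(2-\delta')^N\mathrm{poly}(|\varphi|)$ satisfiability algorithm, for some $\delta'>0$, for $N$-variable CNF formulas $\varphi$ of unrestricted clause width. The announced algorithms for fixed width do not give this; see [17].

### 3.3 Tree decompositions

We use the standard notions from [6]. We also use the following result [4]. A tree decomposition of width $w$ can be converted in polynomial time into a rooted binary one with width at most $3w+2$, depth $O(\log n)$, and $O(n)$ nodes.

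## 4 Our Contribution

Throughout, $d=d(\mathcal F)$. We begin with the upper bounds.

**Theorem 1.** *On trees, $\mathcal F$-Control can be solved in time $m^{O(m)}(n+k\,n^d\log n)$. Given a tree decomposition of width $w\ge1$, it can be solved in time $m^{O(m)}n^{d+O(w\log(w+1))}$, and also in time $(w+1)^{O(w)}m^{O(m)}n^{2d+O(1)}$.*

Can the exponent on trees be lowered? Our main result rules this out under the OV hypothesis, even at the price of an arbitrary polynomial in $k$.

**Theorem 2.** *Assume the OV hypothesis. Fix $m$, a goal with $d\ge2$, and constants $\varepsilon>0$ and $\gamma\ge0$. Then $\mathcal F$-Control cannot be solved in time $O(n^{d-\varepsilon}(k+1)^\gamma)$, even on subdivided stars with costs in $\{0,\dots,n\}$.*

Under the hypothesis, the optimal exponent of $n$ on trees is thus $\lfloor m/2\rfloor$ for Destructive Control with $m\ge4$, and $m-1$ for Constructive Control with $m\ge3$. If time is measured in $n$ alone, the optimal exponent lies between $d$ and $d+1$.

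Does the hardness depend on unequal prices? Most of it does not.

**Theorem 3.** *On trees with unit costs, Constructive Control and Destructive Control are NP-complete, and W[2]-hard when parameterized by $m$. Under the OV hypothesis, neither can be solved on these instances in time $O(n^{d-1-\varepsilon})$, for any $\varepsilon>0$ and any fixed $m$ for which its dimension $d$ is at least $3$.*

Theorem 3 answers the fixed-parameter question of [7] negatively for both problems as defined there, unless FPT = W[2].

It also shows that Theorem 1 of [7], which asserts polynomial time for Destructive Control on trees, cannot hold as stated unless P = NP. The proof in [7] tests whether a rival can get more votes than $c$. That is the fourth goal in our table, and it accepts outcomes in which two rivals tie for first place.

The distinction disappears when there is no budget. Suppose a rival is ahead of $c$. List the participants in breadth-first order from $x$, and keep the shortest prefix in which someone is ahead of $c$. That candidate wins alone.

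Both bounds come from an unconditional fact. A *record* is a pair $(u,p)$ of a score vector $u\in\{0,\dots,n\}^m$ and a cost $p$.

**Definition 3.** A subset $U'$ of a set $U$ of records *represents* $U$ if the following holds. For every $v\in\mathbb Z^m$ and $(u,p)\in U$ with $\mathrm{win}(u+v)\in\mathcal F$, some $(u',p')\in U'$ has $p'\le p$ and $\mathrm{win}(u'+v)\in\mathcal F$.

**Theorem 4.** *(a) Every finite set $U$ of records has a representing subset of size $m^{O(m)}n^d$. One can be found in time $m^{O(m)}|U|\log(|U|+2)$.*

*(b) For $n\ge d+1$, some set of $\lfloor n/(d+1)\rfloor^d$ records is represented by no proper subset.*

## 5 Algorithm for compressing score vectors

This section proves Theorem 4(a). We group the candidates into blocks whose scores move together. If many cheap records place the blocks at different relative heights, then one of them avoids every tie between blocks. Otherwise the records fall into a few classes, and in each class two blocks merge. We branch on an exact margin only for blocks whose victory would miss the goal.

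*Proof of Theorem 4(a).* Every vector in $\mathbb Z^m$ orders the candidates, ties included, in the same way as some $\theta\in[m]^m$. We run the procedure below for each $\theta$ with $F:=\mathrm{win}(\theta)\in\mathcal F$, and output all records that are kept.

For nonempty $Y\subseteq C$, let $\mathrm{top}(Y)$ be the set of maximizers of $\theta$ in $Y$. Call $Y$ *good* if $\mathrm{top}(Y)\in\mathcal F$, and *bad* otherwise. If $Y$ meets $F$, then $\mathrm{top}(Y)=Y\cap F$. In particular, no bad set contains $F$.

### The procedure

A call receives a nonempty set of records, a partition of $C$ into *blocks*, and possibly an *anchor* $a\in C$. The block containing the anchor is denoted by $T$. Each call satisfies two invariants.

- **(I1)** If $i$ and $j$ lie in the same block, then $u_i-u_j$ is the same for all records of the call.
- **(I2)** If there is an anchor, then $\phi(u):=\sum_{i\in F}(u_i-u_a)$ is the same for all records of the call.

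The first call has all of $U$, singleton blocks, and no anchor. A call executes the first rule that applies.

**Rule 1.** Suppose there is no anchor and some block is bad. Choose the anchor in that block. Split the records by the value of $\phi$, and recurse on each class.

**Rule 2.** Suppose there is an anchor and a bad block $Y\ne T$. Choose $i\in Y$ and split the records by the value of $u_i-u_a$. Recurse on each class with $Y$ merged into $T$.

**Rule 3.** Say that records with vectors $u,u'$ *collide at* $\{i,j\}$ if $i,j$ lie in different blocks and $u_i-u_j=u'_i-u'_j$.

- Scan the records by nondecreasing cost. *Keep* a record if it collides with no record already kept in this call.
- Once $m^2$ records are kept, stop and discard the unscanned records.
- Label each scanned record that was not kept with one kept record and one pair $\{i,j\}$ at which the two collide.
- Recurse on the records of each label, with the blocks of $i$ and $j$ merged.

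All three rules preserve the invariants. Every step sets the anchor or merges two blocks, so a path in the recursion has at most $m$ steps.

### Correctness

Let $(u,p)\in U$, and let $u+v$ order the candidates as $\theta$ does. If this record is kept, there is nothing to prove. Otherwise it is discarded by a call that keeps $m^2$ pairwise non-colliding records, each of cost at most $p$.

Fix $i,j$ in different blocks of this call. The kept records have distinct values of $u'_i-u'_j$. So at most one has $(u'+v)_i=(u'+v)_j$, and at most one has $u'_i-u'_j=u_i-u_j$. Over all pairs, this excludes at most $m(m-1)$ records. Let $(u',p')$ be a kept record that is not excluded.

The vector $u'+v$ has no ties between blocks, so its winners lie in a single block $Y$. By (I1), the vector $\Delta=u'-u$ is constant on each block. Hence $\mathrm{win}(u'+v)=\mathrm{top}(Y)$, and it suffices to show that $Y$ is good.

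Suppose that $Y$ is bad. Since Rules 1 and 2 did not apply, there is an anchor and $Y=T$. Thus $F\not\subseteq T$. By (I2),
$$\sum_{i\in F\setminus T}(\Delta_i-\Delta_a)=0 .$$
This sum is nonempty, and by the choice of $u'$ every term is nonzero. Therefore $\Delta_i>\Delta_a$ for some $i\in F$. As $i$ is a winner of $u+v$, every $j\in T$ satisfies
$$(u'+v)_i=(u+v)_i+\Delta_i>(u+v)_j+\Delta_a=(u'+v)_j .$$
This contradicts $\mathrm{win}(u'+v)\subseteq T$.

### The size of the output

Consider a use of Rule 2 with $F\not\subseteq T$ and $F\subseteq T\cup Y$. By (I1), $\phi(u)$ equals a constant plus $|F\cap Y|(u_i-u_a)$. By (I2), the split then has only one class.

Call every other use of Rule 2, and every use of Rule 1, *expensive*. An expensive step makes at most $2mn+1$ recursive calls. Any other step makes at most $m^4$.

**Claim 1.** *A path in the recursion has at most $d$ expensive steps.*

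*Proof.* Suppose it has $e\ge1$ of them. The first is Rule 1, applied to a bad block $T_0$. Partition $C$ into the following parts:

- the block $T_0$;
- each block later merged into the anchor's block, as it was at that moment;
- each block other than the anchor's at the end of the path.

The expensive steps give $e$ distinct bad parts. There is at least one further part, because $F\not\subseteq T_0$. Indeed, if the anchor's block does not contain $F$ at the end, then some other block remains. If it does, then the merge that first made it contain $F$ was not expensive.

If some part is good, then its top and the tops of the $e$ bad parts form a system of size $e+1$. If no part is good, then the tops of all parts form a system, since $F$ is the union of the tops of the parts that meet it. This system has size at least $e+1$. In both cases $e\le d$. ∎

The recursion thus has at most $m^{4m}(2mn+1)^d$ leaves. Its depth is at most $m$, each call keeps at most $m^2$ records, and there are at most $m^m$ choices of $\theta$. As $d<m$, the size bound follows.

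For each $\theta$, a record enters at most $m+1$ calls. Apart from sorting, a call spends $\mathrm{poly}(m)$ time per record. This gives the time bound. ∎

## 6 Algorithms for trees and bounded treewidth

We now derive Theorem 1. To *compress* a set of records is to apply Theorem 4(a) to it. Records are added componentwise, and $U+V$ denotes the set of pairwise sums.

Representation is transitive and is preserved by unions. It is also preserved by sums: replace one summand at a time, treating the other as part of $v$. We may therefore compress at any point of a computation built from unions and sums. At the end we take $v=0$, and look for a record $(u,p)$ with $p\le B$ and $\mathrm{win}(u)\in\mathcal F$.

*Proof of Theorem 1.*

**Trees.** Root $G$ at $x$. Merge each unaffordable voter other than $x$ into her nearest ancestor that is affordable or equals $x$. List the resulting nodes in preorder as $x_0=x,x_1,\dots,x_k$. Let $s^i$ be the vote vector of the voters merged into $x_i$, including $x_i$ herself. Let $n_i$ be the number of nodes in the subtree of $x_i$.

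Form an acyclic digraph on $\{1,\dots,k+1\}$ with two arcs out of each $i\le k$:

- an arc to $i+1$ of weight $(s^i,0)$, meaning that $x_i$ participates;
- an arc to $i+n_i$ of weight $(0,\pi(x_i))$, meaning that $x_i$ is deleted.

Paths from $1$ to $k+1$ correspond to sets $W$ of affordable voters in which no member is an ancestor of another. It suffices to consider such sets. The weight of the path, plus $(s^0,0)$, is $(s(W),\pi(W))$.

Put $U_1=\{(s^0,0)\}$. For $j>1$, obtain $U_j$ by compressing the union of the sets $U_i+\omega$ over all arcs $i\to j$, where $\omega$ is the weight of the arc. Each of the $2k$ arcs carries $m^{O(m)}n^d$ records. This gives the first bound.

**Bounded treewidth.** Balance the decomposition as in Section 3.3. Add $x$ to every bag, and add a new root with bag $\{x\}$. For a node $t$, let $X_t$ be its bag and $V_t$ the union of the bags in its subtree.

Label the vertices of $V_t$ as *in*, *deleted* or *out*. Call the labeling *viable* if

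- $x$ is in,
- no edge of $G[V_t]$ joins an in-vertex to an out-vertex, and
- every component induced by the in-vertices meets $X_t$.

At the root, viable labelings correspond exactly to deletion sets $W$, with the in-vertices forming the component of $x$ in $G-W$.

The *state* of a viable labeling consists of its labels on $X_t$ and the partition of the in-vertices of $X_t$ by components. A node has at most $\Gamma=(w+1)^{O(w)}$ states. The *record* of the labeling counts the votes of the in-vertices and the costs of the deleted vertices of $V_t\setminus X_t$. Let $E(t,\sigma)$ be the set of records of viable labelings with state $\sigma$.

Let $t$ have children $t_1,t_2$; terms for missing children are omitted. A viable labeling of $V_t$ restricts to a viable labeling of $V_{t_i}$, because the vertices of $V_{t_i}\setminus X_{t_i}$ lie outside $X_t$ and have no neighbors outside $V_{t_i}$.

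Conversely, take viable labelings at the children and labels on $X_t$ that agree on common vertices. The viability and state of their union depend only on those labels and on the child states. To compute them, use the edges of $G[X_t]$ and a clique on each class of the two child partitions. Hence
$$E(t,\sigma)=\bigcup_{(\sigma_1,\sigma_2)}\bigl(\omega+E(t_1,\sigma_1)+E(t_2,\sigma_2)\bigr).\tag{1}$$
The union is over the pairs that, together with the labels of $\sigma$, yield a viable labeling in state $\sigma$. The record $\omega$ accounts for $(X_{t_1}\cup X_{t_2})\setminus X_t$ and is determined by the pair. At the root we add the vote of $x$.

Evaluate (1) from the leaves up, compressing every set. Each sum has $m^{O(m)}n^{2d}$ records, so the total time is $(w+1)^{O(w)}m^{O(m)}n^{2d+O(1)}$.

For the remaining bound, define a procedure $\mathrm{Add}(U,t,\sigma)$ that returns a compressed set representing $U+E(t,\sigma)$. For each pair in (1) it computes
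$$\mathrm{Add}\bigl(\mathrm{Add}(U+\omega,t_1,\sigma_1),t_2,\sigma_2\bigr),$$
and it compresses the union of the results. Start at the root with the zero record. No voter is counted twice, so all scores stay at most $n$. There are $(2\Gamma^2)^{O(\log n)}=n^{O(w\log(w+1))}$ calls, and each handles $\Gamma^2m^{O(m)}n^d$ records. ∎

## 7 Hardness results for every goal

This section proves Theorems 2 and 4(b). We first use a largest system to build a test on $d$ independent margins. We then turn Orthogonal Vectors into a zero-sum problem in $\mathbb Z^d$, and realize that problem on a subdivided star.

### A test on $d$ margins

Let $A_0,\dots,A_d$ be a system. If one of its sets lies in $\mathcal F$, select that set. Otherwise select a minimal subcollection whose union lies in $\mathcal F$. Renumber so that the selected sets are $A_0,\dots,A_h$. Then $A_i\notin\mathcal F$ for $i>h$. Moreover, among the unions of sets from $A_0,\dots,A_h$, only the full union lies in $\mathcal F$.

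Put $\rho_i=0$ for $i\le h$, and $\rho_i=i$ for $i>h$. Every $y\in\mathbb Z^d$ is given an extra coordinate $y_0=0$, and $\mathrm{sum}(y)$ denotes its coordinate sum. For an integer $K\ge1$, define $S(K,y)\in\mathbb Z^m$ by giving each candidate in $A_i$ the score
$$K+(d+1)y_i-\rho_i,$$
and giving all remaining candidates the score $0$.

**Lemma 1.** *We have $\mathrm{win}(S(K,y))\in\mathcal F$ if and only if $y_i=0$ for all $i\le h$ and $y_i\le0$ for all $i>h$. In particular, if $\mathrm{sum}(y)\ge0$, this happens exactly when $y=0$.*

*Proof.* The candidates in $A_0$ score $K>0$, so all winners lie in the system. For $i>h$, the score of $A_i$ differs modulo $d+1$ from that of every other set. The winner set is therefore a single $A_i$ with $i>h$, or a union of sets from $A_0,\dots,A_h$.

It follows that the winner set lies in $\mathcal F$ exactly when it equals $A_0\cup\dots\cup A_h$. This means that $y_i=0$ for $i\le h$ and $(d+1)y_i<i$ for $i>h$. As $1\le i\le d$, the last inequality says that $y_i\le0$. ∎

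*Proof of Theorem 4(b).* Let $N=\lfloor n/(d+1)\rfloor$. For each $y\in\{0,\dots,N-1\}^d$, take the record
$$\bigl(S(d+1,y),\;dN-\mathrm{sum}(y)\bigr).$$
Given $y$, put $v=S(d+1,0)-S(d+1,y)$. Adding $v$ to the vector of the record $y'$ gives $S(d+1,y'-y)$. That record costs no more than the record $y$ exactly when $\mathrm{sum}(y'-y)\ge0$. By Lemma 1, the only such record that reaches the goal is $y'=y$. So no record can be omitted. ∎

### From orthogonality to a zero sum

The next lemma is a form of Behrend's construction [3].

**Lemma 2.** *Let $L,M,r$ be positive integers, $b=\lceil L^{1/r}\rceil$, and $R=4rM^{r+1}b^{r+2}$. There are explicit integers $\alpha_1,\dots,\alpha_L\in[R]$ with the following property. If $0\le s,s'\le M$ and $\alpha_{p_1}+\dots+\alpha_{p_s}=s'\alpha_p$, then $p_1=\dots=p_s=p$.*

*Proof.* Choose distinct $\xi^1,\dots,\xi^L\in\{0,\dots,b-1\}^r$. With $Q=Mb$, set
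$$\alpha_p=\sum_{i=1}^r\xi^p_iQ^{i-1}+Q^r\bigl(1+(M+1)\|\xi^p\|_2^2\bigr)\le R .$$
When at most $M$ of these numbers are added, the lowest $r$ digits in base $Q$ produce no carries. The total therefore determines the sum of the vectors. Its quotient by $Q^r$, on division by $M+1$, determines the number of summands and the sum of the squared norms.

Thus $s=s'$, $\sum_j\xi^{p_j}=s\xi^p$, and $\sum_j\|\xi^{p_j}\|_2^2=s\|\xi^p\|_2^2$. These identities give $\sum_j\|\xi^{p_j}-\xi^p\|_2^2=0$. ∎

Take an instance of $\ell$-OV with $\ell=dg$. The positive integers $g$ and $r$ will be chosen later. Put
$$D=MR+1,\qquad \Lambda=D^g,\qquad q=M+\ell .$$
Let $f_1,\dots,f_\ell\in\mathbb Z^d$ be the vectors $D^s\mathbf e_i$ with $0\le s<g$ and $i\in[d]$, where $\mathbf e_i$ is the $i$th unit vector. Define
$$Z_t=\{\alpha_pf_j:\text{ vector $p$ of list $j$ is $0$ in coordinate $t$}\}\qquad(t\in[M]),$$
$$Z_{M+j}=\{-s\alpha_pf_j:\ p\in[L],\ 0\le s\le M\}\qquad(j\in[\ell]).$$

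If some $Z_t$ is empty, the instance is negative, so assume that none is. The sets contain at most $\ell(2M+1)L$ vectors in total. Each vector lies on a coordinate axis and has norm at most $\Lambda$. A *selection* picks one vector from each set.

**Lemma 3.** *The $\ell$-OV instance is positive if and only if some selection has sum $0$.*

*Proof.* Suppose the indices $p_1,\dots,p_\ell$ give a solution. For each coordinate $t$, choose a list $j$ whose chosen vector is $0$ there, and select $\alpha_{p_j}f_j$ from $Z_t$. If list $j$ is used $s_j$ times, select $-s_j\alpha_{p_j}f_j$ from $Z_{M+j}$. The sum is $0$.

Conversely, take a selection with sum $0$, and write each selected vector in the form used to define its set. Let $-s_j\alpha_{p_j}f_j$ be the vector from $Z_{M+j}$. The sum has the form $\sum_j\lambda_jf_j$ with $|\lambda_j|\le MR<D$. On each axis, the nonzero coefficient of the lowest power of $D$, if there were one, would have to be divisible by $D$. Hence every $\lambda_j$ is $0$.

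By Lemma 2, every vector $\alpha_pf_j$ selected from $Z_1,\dots,Z_M$ has $p=p_j$. So $p_1,\dots,p_\ell$ is a solution. ∎

### The reduction

*Proof of Theorem 2.* The network consists of a *stem* and $q$ *legs*. The stem is a path with endpoint $x$. For each $i\in\{0,\dots,d\}$, it contains $d+1-\rho_i$ voters for every candidate in $A_i$. Each leg is a path whose first voter is adjacent to $x$.

To build leg $t$, let $\mu_t$ be the largest coordinate sum of a vector in $Z_t$. Note that $\mu_t\ge0$. List $Z_t$ one axis at a time, in increasing order along each axis. Then repeat, at the end of the list, a vector with coordinate sum $\mu_t$. Call the list $z^1,\dots,z^J$, and put $z^0=0$.

The run along one axis has length at most $2\Lambda$. There are at most $d+1$ other steps, each of length at most $2\Lambda$. Hence
$$\sum_{j=1}^J\|z^j-z^{j-1}\|_1\le(4d+2)\Lambda,\qquad J\le 2d\Lambda+2.\tag{2}$$

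The leg consists of $J$ consecutive *segments*. Put $\kappa_j=1+(d+1)\|z^j-z^{j-1}\|_1$. For each $i\in\{0,\dots,d\}$ and each candidate in $A_i$, segment $j$ contains
$$\kappa_j+(d+1)(z^j_i-z^{j-1}_i)$$
voters for that candidate. This number lies between $1$ and $2\kappa_j$. By telescoping, the first $j$ segments give each candidate in $A_i$ exactly
$$\kappa_1+\dots+\kappa_j+(d+1)z^j_i\tag{3}$$
votes.

For $1\le j<J$, call the first voter of segment $j+1$ *gate* $j$. Her cost is $\mu_t-\mathrm{sum}(z^j)\ge0$. The budget is $B=\sum_t\mu_t$, and every voter who is not a gate costs $B+1$.

The network is a subdivided star. By (2),
$$n=O(md^2q\Lambda),\qquad k\le\ell(2M+1)L.$$
Both $\mu_t$ and the gate costs of leg $t$ are at most the sum in (2), which is at most the number of voters in that leg. So all costs lie in $\{0,\dots,n\}$.

### Correctness of the reduction

We show that a zero-sum selection exists if and only if the control instance is positive.

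**(If)** Let $W$ be a solution. It contains only gates. In each leg, select $z^j$ if gate $j$ is the first deleted gate, and select $z^J$ if no gate is deleted. Let $y$ be the sum of the selection.

By (3) and the votes on the stem, $s(W)=S(K,y)$ for some $K\ge1$. Since $\mathrm{sum}(z^J)=\mu_t$ in leg $t$, we also have
$$B\ge\pi(W)\ge B-\mathrm{sum}(y).$$
Thus $\mathrm{sum}(y)\ge0$, and Lemma 1 gives $y=0$.

**(Only if)** Given a zero-sum selection, delete in each leg the gate $j<J$ for which $z^j$ is the selected vector. The cost is exactly $B$. The score vector is $S(K,0)$ for some $K\ge1$, so Lemma 1 shows that the goal is reached.

### The running time

Suppose an algorithm as in Theorem 2 exists. We may assume $\varepsilon\le1/2$. Choose the constants
$$r=\lceil4d/\varepsilon\rceil,\qquad g=\lceil2(\gamma+1)/\varepsilon\rceil .$$
Up to constant factors, $n\le L^{g(1+2/r)}M^{O(1)}$ and $k\le ML$. The algorithm therefore runs in time $L^\eta M^{O(1)}$, where
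$$\eta=g(1+2/r)(d-\varepsilon)+\gamma\le dg-g\varepsilon/2+\gamma\le\ell-1 .$$
Building the instance takes time near-linear in $n+ML$. This is within the same bound, because $d-\varepsilon>1$. So $\ell$-OV is solved in time $L^{\ell-1}M^{O(1)}$, contradicting the OV hypothesis. ∎

## 8 Hardness for trees with unit costs

With unit costs, a single spare deletion could break a tie at the top. We change the network so that the controller has no deletion to spare.

*Proof of Theorem 3.* We use the following largest systems.

- For Constructive Control, $A_0=\{c\}$, and $A_1,\dots,A_d$ are the other singletons.
- For Destructive Control, $A_0$ consists of one rival, $A_1=\{c\}$, and $A_2,\dots,A_d$ are disjoint pairs of further rivals.

In both cases $h=0$, and $A_1=\{c^*\}$ is a singleton outside $\mathcal F$.

### The reduction

Construct and order the sets $Z_t$ as in Section 7, but in dimension $d-1$, so that $\ell=(d-1)g$. Append to each vector a last coordinate that makes its coordinate sum zero. This preserves Lemma 3 and at most doubles the length of each step. Form the stem and the segments from these vectors as before, and let $n_0$ be their total number of voters. Arrange the voters as follows.

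1. The stem voters other than $x$, and the voters in the first segment of each leg, become leaves adjacent to $x$.
2. Each leg gets a *spine*, which is a path $o_1,\dots,o_J$ with $o_1$ adjacent to $x$.
3. For $j<J$, the vertex $o_j$ is a voter of segment $j+1$. The other voters of that segment become leaves adjacent to $o_j$.
4. The vertex $o_J$ is a new voter with $n_0+q+1$ new leaves. She and these leaves vote for $c^*$.

The network is a tree with $O(q(n_0+q))$ vertices. All costs are $1$, and the budget is $q$.

### Correctness of the reduction

Let $|W|\le q$. Suppose $W$ misses some spine. Then $c^*$ receives more than $n_0$ votes, while every other candidate receives at most $n_0$. The winner set is $\{c^*\}\notin\mathcal F$.

A solution therefore contains exactly one vertex of each of the $q$ spines, and nothing else. Deleting $o_j$ leaves precisely segments $1,\dots,j$ of its leg, and we regard this as selecting $z^j$. If the selection has sum $y$, then the score vector is $S(K,y)$ for some $K\ge1$, and $\mathrm{sum}(y)=0$. By Lemmas 1 and 3, the control instance is equivalent to the $\ell$-OV instance.

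For fixed $m$ with $d\ge3$, the number of voters is again at most $L^{g(1+2/r)}M^{O(1)}$, up to a constant factor. The running-time calculation of Section 7, with $d-1$ in place of $d$ and with $\gamma=0$, excludes time $O(n^{d-1-\varepsilon})$.

Finally, consider Set Cover: decide whether at most $\ell\le L$ of $L$ given sets cover $[M]$. This problem is NP-hard, and W[2]-hard in $\ell$ [6]. It is the instance of $\ell$-OV in which every list holds the complemented indicator vectors of the sets.

Apply the reduction with $g=r=1$ and $d=\ell+1$. Then $\Lambda=4M^3L^3+1$, so the reduction takes polynomial time even when $\ell$ is part of the input. It uses $m=\ell+2$ candidates for Constructive Control and $m=2\ell+2$ for Destructive Control. This proves NP-hardness and W[2]-hardness. Both problems are in NP, with $W$ as the certificate. ∎

## 9 Conclusion and Open Questions

The dimension of a goal determines, up to a factor depending only on $m$, how many partial outcomes a representing set needs in the worst case. For $d\ge2$, under the OV hypothesis, it is also the optimal exponent of $n$ on trees when polynomial factors in the number of affordable voters are allowed. For Destructive Control this exponent is $\lfloor m/2\rfloor$.

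Two gaps remain. First, our bounds for treewidth $w$ either double $d$ or add a term depending on $w$ to the exponent. Is time $f(m,w)\,n^{d+O(1)}$ possible for every goal?

Second, with unit costs we place the exponents of the two original problems only between $d-1$ and $d+1$, under the OV hypothesis. Other goals may become much easier with unit costs, since a spare deletion can break a tie. A classification for that case would need to account for this.

## References

[1] A. Abboud, K. Bringmann, D. Hermelin and D. Shabtay. SETH-based lower bounds for Subset Sum and Bicriteria Path. *SODA*, 2019.

[2] J. Bartholdi, C. Tovey and M. Trick. How hard is it to control an election? *Mathematical and Computer Modelling* 16, 1992.

[3] F. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proceedings of the National Academy of Sciences* 32, 1946.

[4] H. Bodlaender and T. Hagerup. Parallel algorithms with optimal speedup for bounded treewidth. *SIAM Journal on Computing* 27, 1998.

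[5] K. Bringmann, A. Dürr and K. Węgrzycki. Tight (S)ETH-based lower bounds for pseudopolynomial algorithms for bin packing and multi-machine scheduling. arXiv:2603.12999, 2026.

[6] M. Cygan, F. Fomin, Ł. Kowalik, D. Lokshtanov, D. Marx, M. Pilipczuk, M. Pilipczuk and S. Saurabh. *Parameterized Algorithms*. Springer, 2015.

[7] K. De, P. Dey and S. Sanyal. Voter participation control in online polls. arXiv:2410.12256, 2024.

[8] I. Doron-Arad, A. Kulik and P. Manurangsi. Fine grained lower bounds for multidimensional knapsack. arXiv:2407.10146, 2024.

[9] P. Erdős and R. Rado. Intersection theorems for systems of sets. *Journal of the London Mathematical Society* 35, 1960.

[10] P. Faliszewski, E. Hemaspaandra, L. Hemaspaandra and J. Rothe. Copeland voting fully resists constructive control. arXiv:0711.4759, 2007.

[11] D. Johnson and K. Niemi. On knapsacks, partitions, and a new dynamic programming technique for trees. *Mathematics of Operations Research* 8, 1983.

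[12] S. Kumabe, T. Maehara and R. Sin'ya. Linear pseudo-polynomial factor algorithm for automaton constrained tree knapsack problem. *WALCOM*, 2019.

[13] M. Lampis and M. Vasilakis. The primal pathwidth ETH. arXiv:2612.30809, 2026.

[14] B. Monien. How to find long paths efficiently. *Annals of Discrete Mathematics* 25, 1985.

[15] S. Obraztsova, E. Elkind and N. Hazon. Ties matter: complexity of voting manipulation revisited. *AAMAS*, 2011.

[16] R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science* 348, 2005.

[17] J. Wu and K. Xu. A phase transition from subexponential to near-exhaustive time in SAT. arXiv:2612.38461, 2026.
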